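\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\C}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vc}{\mathrm{vc}}

\title{Electing a Committee of Peers in Euclidean Space:\\ Minimax Ranks and the Kissing Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A group of $m$ people, placed in $\R^d$ and ranking one another by distance without ties, elects $k$ of its own members. Under the minimax Chamberlin-Courant rule, the score of a committee is the worst rank that anyone gives to her favorite member. We determine the worst-case optimal score of such \emph{peer elections} for all $m$, $k$ and $d$. Up to absolute constants, it is
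\[
\frac mk\cdot\min\bigl\{d^2,\; d\log(1+k/d),\; \log(1+m/k)\bigr\}.
\]
A lottery followed by a round of volunteers attains the score $O(d^2m/k)$ from the rankings alone. For every fixed $d\ge4$, the approximability of the optimal score equals the kissing number $\tau_d$ up to a factor $O(d^2)$: the ratio $O(d^2\tau_d)$ is achievable in polynomial time, and the ratio $\tau_d/20$ is NP-hard. In contrast, if all candidates vote but some voters do not run, then a ratio of $o(\log k)$ is NP-hard already in $\R^3$. This matches the $O(\log k)$-approximation of Sonar, Suri and Xue for that case.
\end{abstract}

\section{Introduction}

Many committees are drawn from the electorate itself. A department chooses its board, a cooperative chooses its delegates, and the nodes of a network choose their cluster heads. In such elections every candidate votes, and every voter can be elected. This paper asks what these two facts are worth when preferences are spatial.

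Let $\C$ be a set of $m$ candidates and $V$ a set of voters, all located in $\R^d$. Each voter $v$ orders the candidates from nearest to farthest, and $\sigma_v(c)$ is the position of $c$ in her order. The egalitarian form of the rule of \citet{CC83} seeks a committee $T\subseteq\C$ of size $k$ that minimizes the \emph{score} $\max_{v\in V}\min_{c\in T}\sigma_v(c)$.

\citet{SSX22} proved that this score is NP-hard to approximate within $m^{1-\epsilon}$, even in the plane. Using $\epsilon$-nets, they also found committees of score $O(m/k)$ in the plane and $O((m/k)\log k)$ in every fixed dimension. They then observed that the optimum is $\Omega(m/k)$ when the candidates vote, that is, when $\C\subseteq V$. In that case their algorithm is an $O(\log k)$-approximation for fixed $d\ge3$, while their reduction excludes only ratios below $5/4$.

Is this logarithm necessary, and does it survive when the voters can also be elected? The case $\C=V$, which we call a \emph{peer election}, is the ordinal counterpart of the usual $k$-center problem. We show that the logarithm is necessary when $\C\subseteq V$, but disappears in peer elections. What remains there is a dependence on the dimension. It is quadratic for the score that can be guaranteed, and exponential for the approximation ratio.

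\medskip
\noindent{\bf Remark:}
The first of these statements is a fact about point sets. Among any $m$ points in $\R^d$ without ties, and for any $s\le m$, some $O(d^2m/s)$ points include one of the $s$ nearest neighbors of every point, where a point counts as its own nearest neighbor. The standard arguments give $O((m/s)\log s)$ by sampling and $2^{O(d)}m/s$ by packing. No function of $d$ of smaller order can replace $d^2$.

\subsection{Our Results}

We assume throughout that no voter is equidistant from two candidates. Logarithms are binary. The constants hidden in the results below do not depend on $d$. The \emph{kissing number} $\tau_d=2^{\Theta(d)}$ is the largest number of unit vectors in $\R^d$ with pairwise distances at least $1$.

\begin{enumerate}
\item For every fixed $d\ge4$, it is NP-hard to approximate the optimal score of a peer election within $\tau_d/20$ (Theorem~\ref{thm:kissing}).

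\item For elections in $\R^3$ with $\C\subseteq V$, it is NP-hard to distinguish an optimal score of $O(1)$ from one of $\Omega(\log m)$ (Theorem~\ref{thm:log}). So the ratio $O(\log k)$ is optimal for this class in every fixed dimension $d\ge3$, unless $\mathrm{P}=\mathrm{NP}$.

\item If $V\subseteq\C$, there is a committee of score $O(d^2m/k)$. It can be found without knowing the positions, in randomized time polynomial in $m$, or in deterministic polynomial time for fixed $d$ (Theorem~\ref{thm:upper}). For peer elections this is an $O(d^2\tau_d)$-approximation (Corollary~\ref{cor:threshold}). It matches the first result up to a factor $O(d^2)$, although $\tau_d$ itself is known only up to an exponential factor.

\item For all $d\ge1$ and $1\le k\le m$, the worst-case optimal score of a peer election is
\[
\Theta\Bigl(\frac mk\cdot\min\bigl\{d^2,\ d\log(1+k/d),\ \log(1+m/k)\bigr\}\Bigr)
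\]
(Theorem~\ref{thm:worst}). In particular, the factor $d^2$ cannot be improved.
\end{enumerate}

\section{Related Work}

The closest work is that of \citet{SSX22}. We use their model, and their idea of widening a gap in ranks with extra candidates. Such padding is harder to arrange here, because the extra candidates vote and must be represented too. For general preferences, the egalitarian rule was studied by \citet{BSU13} and the utilitarian rule by \citet{MSW21}. Committees of peers have also been judged by distance. \citet{CS25} study their metric distortion. \citet{JKL20} give each point a center within twice the distance to its $\lceil m/k\rceil$-th nearest point, a guarantee that does not bound the rank of that center.

The $\epsilon$-net theorem is due to \citet{HW87}. \citet{PT13} showed that its logarithm is necessary for a system of dyadic rectangles and for halfspaces in $\R^4$. \citet{KMP16} obtained the additional factor $d$ for halfspaces in $\R^d$. Recently \citet{CXZ26} realized the Pach--Tardos system by balls in $\R^3$ that are tangent to a line. Theorems~\ref{thm:log} and~\ref{thm:worst} build on these constructions, and we claim no new bound for $\epsilon$-nets. Hardness results for geometric hitting sets \citep{CG14,EGR26} concern the number of points chosen. Here that number is fixed and the ranks are approximated.

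The relation between nearest-neighbor balls and the kissing number is classical \citep{MTTV97}, and so is the packing argument behind the Besicovitch covering theorem \citep{FL94}. Our algorithm samples first and repairs afterwards, as in \citet{KPW92}. Its analysis uses the quorum clustering of \citet{CDHKS05}, and follows \citet{HK14} in assigning a ball to the first cluster that it meets. These geometric tools lose factors exponential in $d$. The point of our analysis is that the losses enter only through a logarithm.

\section{Preliminaries}

A \emph{$d$-Euclidean election} is a pair $(\C,V)$ of finite subsets of $\R^d$ in which no voter is equidistant from two candidates. We write $m=|\C|$, and $\sigma^\star$ for the least score of a committee of size $k$. A voter who is a candidate ranks herself first. Adding members never raises the score, so it suffices to find committees of size at most $k$.

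Our constructions rely only on finitely many strict inequalities between distances. Any remaining ties and coincidences can therefore be removed by a small perturbation, in which a point that is both a voter and a candidate moves as one point. In our reductions this takes polynomial time, because $d$ is fixed and the coordinates are rationals of polynomial length. Move the points one at a time to a node of a fine local grid of polynomial size, avoiding the polynomially many points, spheres and hyperplanes that would create a tie with the points already moved.

Fix a target score $s\le m$. The \emph{shortlist} $S_v$ of a voter $v$ consists of her $s$ favorite candidates. Let $r_v$ be her distance to the last of them, and let $B_v$ be the closed ball of radius $r_v$ around $v$, so that $S_v=\C\cap B_v$. A committee \emph{serves} $v$ if it meets $S_v$. It has score at most $s$ exactly when it serves every voter.

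A set $I\subseteq\C\cap V$ is \emph{independent} if no member of $I$ is on the shortlist of another. Equivalently, $|u-v|>\max\{r_u,r_v\}$ for distinct $u,v\in I$. The following facts are known \citep{MTTV97,FL94}. Appendix~\ref{app:packing} recalls their proofs.

\begin{lemma}\label{lem:packing}
Let $I$ be independent.
\begin{enumerate}
\item[(a)] Every point lies in $B_v$ for at most $\tau_d\le3^d$ members $v\in I$.
\item[(b)] If $A$ is a closed ball of radius $\rho>0$, then at most $5^d$ members $v\in I$ satisfy both $r_v\ge\rho$ and $B_v\cap A\ne\emptyset$.
\end{enumerate}
\end{lemma}

We also use the textbook bound for dominating sets \citep{AS}.

\begin{lemma}\label{lem:alter}
Any set of at most $m$ voters can be served by at most $m(1+\ln s)/s$ candidates.
\end{lemma}
\begin{proof}
Select each candidate independently with probability $(\ln s)/s$. A given voter remains unserved with probability at most $1/s$. Add one candidate for each such voter, and take expectations.
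\end{proof}

\section{Hardness Results}

We give two reductions. The first produces peer elections, and its gap grows with the dimension. The second allows voters who do not run, and its gap grows with the size of the election.

\subsection{Peer Elections}

Fix $d\ge4$. A \emph{grid graph} is given by a finite subset of $\mathbb Z^2$, with two points adjacent when their distance is $1$. Deciding whether a grid graph has a dominating set of size at most $b$ is NP-complete \citep{CCJ90}. Let $G$ be a grid graph with $n\ge b$ vertices, drawn in the plane of the first two coordinates of $\R^d$. We write $N[v]$ for the closed neighborhood of a vertex $v$. The last coordinate of a point is its \emph{height}, and $e$ is the corresponding unit vector.

We need a large group of peers that is content with a single representative, but whose representative comes last when the group is viewed from below.

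\begin{lemma}\label{lem:hub}
There is a set $H\subset\mathbb Q^d$ of more than $\tau_d/2$ points, with distinct heights, whose highest point is the unique nearest neighbor in $H$ of each of its other points.
\end{lemma}
\begin{proof}
Take $\tau_d$ unit vectors with pairwise distances at least $1$. After a rotation and possibly a reflection, their heights are distinct and at least half of the heights are negative. Keep the vectors of negative height, and add the point $-\eta e$ for a small $\eta>0$. This point is the highest. Its squared distance to a kept vector $p$ is $1+2\eta\langle p,e\rangle+\eta^2<1$. All the required inequalities are strict, so they survive a small move to rational points.
\end{proof}

We call the highest point of $H$ its \emph{hub}.

\paragraph{Vertex gadgets.}
For every vertex $v$ of $G$, the election contains the point $v$, the \emph{crowd} $H_v=v+1.1e+\delta H$, and the \emph{inspector} $w_v=v+1.2e$. Every point is both a voter and a candidate, and $k=n+b$. For $p\in H$, the squared distances from $v+1.1e+\delta p$ to $v$ and to $w_v$ are
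\[
1.21+2.2\,\delta\langle p,e\rangle+\delta^2|p|^2
\qquad\text{and}\qquad
0.01-0.2\,\delta\langle p,e\rangle+\delta^2|p|^2 .
\]
Hence, for a small rational $\delta>0$ depending only on $H$, the rankings begin as follows.
\begin{itemize}
\item A point of $H_v$ ranks the hub of $H_v$ first or second.
\item The inspector $w_v$ ranks herself, and then $H_v$ from the highest point to the lowest.
\item The vertex $v$ ranks $N[v]$, and then $H_v$ from the lowest point to the highest.
\end{itemize}
We show that $\sigma^\star\le5$ if $G$ has a dominating set of size at most $b$, and that $\sigma^\star\le\tau_d/4$ only if it has one.

\paragraph{The ``if'' part.}
Elect the dominating set and all $n$ hubs. Inspectors and crowd members have a representative of rank at most $2$. A vertex $v$ has one of rank at most $|N[v]|\le5$.

\paragraph{The ``only if'' part.}
Put $\ell=\lfloor|H|/2\rfloor$, so that $\ell+1>\tau_d/4$. Suppose that $T$ has size $k$ and score at most $\ell+1$. Let $H_v^+$ consist of $w_v$ and the $\ell$ highest points of $H_v$, and let $H_v^-$ consist of the $\ell$ lowest points of $H_v$. These two sets are disjoint. The inspector $w_v$ forces $T$ to meet $H_v^+$, and the vertex $v$ forces $T$ to meet $N[v]\cup H_v^-$.

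Delete from $T$ all points of the sets $H_v^+$. This removes at least $n$ members. Then, for every $v$, replace each remaining member of $H_v$ by $v$. The result is a dominating set of size at most $b$. We have proved the following.

\begin{theorem}\label{thm:kissing}
For every fixed $d\ge4$, it is NP-hard to distinguish $d$-Euclidean peer elections with $\sigma^\star\le5$ from those with $\sigma^\star>\tau_d/4$. In particular, it is NP-hard to approximate $\sigma^\star$ within a factor $\tau_d/20$.
\end{theorem}

\subsection[Elections in Which the Candidates Vote]{Elections with $\C\subseteq V$}

The crowds above have bounded size when $d$ is fixed. To obtain an unbounded gap, we use padding that is shared among many voters and is expensive to hit. This takes two lemmas, both of which are used again in Section~\ref{sec:worst}.

\paragraph{Dyadic rectangles.}
For $K\ge1$, $j\in[K]$ and $z\in\{0,1\}^K$, define the \emph{rectangle of level $j$}
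\[
R(j,z)=\bigl\{(x,y)\in\{0,1\}^K\times\{0,1\}^K:\ x_1\dots x_j=z_1\dots z_j,\ \ y_j\dots y_K=z_j\dots z_K\bigr\}.
\]
These $K2^K$ rectangles form a family $\mathcal R_K$, which is a version of the system of \citet{PT13}. A pair $(x,y)$ lies in exactly one rectangle of level $j$ if $x_j=y_j$, and in none otherwise. The next lemma is their argument in the form that we need; compare \citet[Lemma~2.1]{CXZ26}.

\begin{lemma}\label{lem:avoid}
For every $Z\subseteq\mathcal R_K$ there is a map $x\mapsto y(x)$ on $\{0,1\}^K$ such that no pair $(x,y(x))$ lies in a rectangle of $Z$, and
\[
\sum_x\bigl(K-n(x)\bigr)\le2|Z|,
\]
where $n(x)$ is the number of rectangles of $\mathcal R_K$ that contain $(x,y(x))$.
\end{lemma}
\begin{proof}
Write $z^j$ for the word $z$ with bit $j$ flipped. Let $\pi_j$ exchange $z$ and $z^j$ whenever $R(j,z)\in Z$ or $R(j,z^j)\in Z$, and fix all other words. This is a permutation. It moves at most $2|Z_j|$ words, where $Z_j$ is the part of $Z$ at level $j$.

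Obtain $y=y(x)$ by applying $\pi_K,\pi_{K-1},\dots,\pi_1$ to $x$, in this order. Just before $\pi_j$ is applied, the current word is $z=x_1\dots x_jy_{j+1}\dots y_K$. If $\pi_j$ moves $z$, then $x_j\ne y_j$, and no rectangle of level $j$ contains $(x,y)$. Otherwise the only such rectangle is $R(j,z)$, which is not in $Z$. The map $x\mapsto z$ is a bijection, so the first case occurs for at most $2|Z_j|$ words $x$. Summing over $j$ gives the inequality.
\end{proof}

\paragraph{From rectangles to rankings.}
Consider a rooted tree and a positive integer $L$. A \emph{cell} is a pair $(x,y)$ consisting of a \emph{column} $x\in[L]$ and a leaf $y$. A \emph{box} is a pair $(I,J)$ consisting of a nonempty interval $I\subseteq[L]$ and a node $J$. The box \emph{contains} the cell if $x\in I$ and $y$ is in the subtree of $J$.

For example, every rectangle of $\mathcal R_K$ is a box. The columns are the words $x$ in lexicographic order, and the tree is the binary tree that branches on $y_K,y_{K-1},\dots,y_1$ in turn. We call this tree $\mathcal T_K$.

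\begin{lemma}\label{lem:embed}
In time polynomial in $L$ and the size of the tree, one can assign a point of $\mathbb Q^3$ to every box, and a point of $\mathbb Q^3$ and a radius $\varrho_v$ to every cell $v$, so that the following hold.
\begin{enumerate}
\item[(a)] If a box $c$ contains $v$, then $|v-c|<\varrho_v$. Otherwise $|v-c|>\varrho_v$.
\item[(b)] If two boxes contain $v$, and the node of the first is strictly closer to the root than the node of the second, then the first is strictly closer to $v$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:embed}. Like \citet{CXZ26}, it uses balls tangent to a common line. The additions that we need are arbitrary intervals and trees, and the control of the order in part~(b).

We reduce from vertex cover. There is a constant $\gamma>0$ for which it is NP-hard, given a graph $G$ with $n$ vertices and maximum degree $3$ and an integer $b$, to distinguish $\vc(G)\le b$ from $\vc(G)>b+\gamma n$ \citep{BK99}. We may assume that $n$ is large and that $b+\gamma n<n$. Let $E$ be the edge set of $G$, and let $G'$ be obtained by subdividing every edge twice. Then $\vc(G')=\vc(G)+|E|$, and $G'$ has at most $4n$ vertices and at most $4.5n$ edges. Our representation of $G'$ by boxes is in the spirit of \citet{CG14}.

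\paragraph{Columns and tree.}
Put $K=4\lceil\log n\rceil$ and $M=K2^K/4$, and take $M$ disjoint copies of $G'$. Divide them into $2^K$ consecutive \emph{batches} of $K/4$ copies, named by the words $x\in\{0,1\}^K$ in lexicographic order. There is one column for each edge of each copy. The columns are listed copy by copy, and the three edges that replace an edge of $G$ appear consecutively, in their order along the path.

The root of the tree has a child $J_u$ for every vertex $u$ of $G$. Every edge $f$ of $G'$ has a node $J_f$. Its parent is $J_u$ if $f$ is incident with a vertex $u$ of $G$, and is the root otherwise. (There is at most one such $u$.) Each $J_f$ is the root of its own copy of $\mathcal T_K$.

\paragraph{Voters and candidates.}
For every edge $f$ of $G'$, every copy $i$ and every $y\in\{0,1\}^K$, the \emph{edge voter} $(f,i,y)$ is the cell formed by the column of $f$ in copy $i$ and the leaf $y$ below $J_f$. The candidates are the following boxes.
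\begin{itemize}
\item For a vertex $u$ of $G$ in copy $i$: all columns of copy $i$, with the node $J_u$.
\item For a subdivision vertex in copy $i$: the columns of its two edges, with the root.
\item For every edge $f$ of $G'$ and every $R(j,z)\in\mathcal R_K$, a \emph{filler of $f$}: all columns of the batches whose names begin with $z_1\dots z_j$, with the node reached from $J_f$ by the bits $z_K,\dots,z_j$.
\end{itemize}
Place these cells and boxes by Lemma~\ref{lem:embed}, and make every candidate a voter as well. If copy $i$ is in batch $x$, then the voter $(f,i,y)$ first ranks the two endpoints of $f$ in copy $i$. Next come the fillers of $f$ whose rectangles contain $(x,y)$, and then all other candidates.

The election has polynomial size, and $m\le4nM+4.5nK2^K=22nM$. Fix an integer constant $s_0\ge2$ with $22(1+\ln s_0)/s_0\le\gamma$, and set
\[
k=M(b+|E|)+\lfloor\gamma nM\rfloor .
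\]
We show that $\sigma^\star\le s_0$ if $\vc(G)\le b$, and that $\sigma^\star\le K/2$ only if $\vc(G)\le b+\gamma n$.

\paragraph{The ``if'' part.}
Elect a minimum vertex cover of every copy of $G'$. This gives every edge voter a representative of rank at most $2$. The other voters are the $m$ candidates. By Lemma~\ref{lem:alter}, at most $\lfloor\gamma nM\rfloor$ further members give each of them a representative of rank at most $s_0$.

\paragraph{The ``only if'' part.}
Let $T$ have size $k$ and score at most $K/2$. Fix an edge $f$ of $G'$, and apply Lemma~\ref{lem:avoid} to the set $Z_f$ of fillers of $f$ that belong to $T$. Call a batch $x$ \emph{bad for $f$} if $n(x)<K/2$. At most $4|Z_f|/K$ batches are bad for $f$, and together they contain at most $|Z_f|$ copies.

Suppose that copy $i$ is in a batch $x$ that is not bad for $f$. In the ranking of the voter $(f,i,y(x))$, the two endpoints are followed by at least $K/2$ fillers outside $T$. So $T$ contains an endpoint of $f$ in copy $i$.

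It follows that the vertices in $T$ cover all edges of the $M$ copies, with at most $\sum_f|Z_f|$ exceptions. Replacing the fillers in $T$ by one endpoint of each exceptional edge gives a vertex cover of size at most $k$. Hence $M(\vc(G)+|E|)\le k$, and so $\vc(G)\le b+\gamma n$. Since $K=\Omega(\log m)$ and $k\le m$, we obtain the following.

\begin{theorem}\label{thm:log}
There are constants $s_0$ and $c>0$ such that it is NP-hard to distinguish $3$-Euclidean elections with $\C\subseteq V$ and $\sigma^\star\le s_0$ from those with $\C\subseteq V$ and $\sigma^\star>c\log m$. In particular, for every fixed $d\ge3$, approximating $\sigma^\star$ within $o(\log k)$ is NP-hard on $d$-Euclidean elections with $\C\subseteq V$.
\end{theorem}

\section{Approximation by a Lottery and Volunteers}\label{sec:alg}

We now assume that $V\subseteq\C$, so that a dissatisfied voter can take a seat herself. Put $\alpha=400d^2$ and $N=\lfloor k/2\rfloor$, and choose a prime $P$ with $m\le P\le2m$. If $k=1$, every committee has score at most $d^2m/k$. Otherwise our target is
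\[
s=\lceil\alpha P/N\rceil=O(d^2m/k).
\]
We may assume that $s\le m$, since no score exceeds $m$. Identify the candidates with $m$ distinct elements of the field $\mathbb F_P$. (The field is needed only for derandomization.) The algorithm has two steps.

\begin{enumerate}
\item \emph{Lottery.} Make $N$ uniform draws from $\mathbb F_P$, and elect every candidate who is drawn.
\item \emph{Volunteers.} While some voter is unserved, elect an unserved voter $u$ such that every unserved voter in $S_u$ has $u$ on her own shortlist.
\end{enumerate}

A suitable $u$ always exists. Indeed, take an unserved voter with the least $r_u$. If $v\in S_u$ is unserved, then $|u-v|\le r_u\le r_v$, so $u\in S_v$. The algorithm may take any suitable $u$, and can find one from the rankings alone. Each volunteer serves herself, so the algorithm stops, and its committee has score at most $s$.

The volunteers form an independent set. Suppose that $u$ volunteers before $v$. Then $u\notin S_v$, because $v$ is still unserved afterwards. By the choice of $u$, it follows that $v\notin S_u$.

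It remains to count the volunteers. Lemma~\ref{lem:packing}(a) alone gives at most $\tau_dm/s$ of them, which is too many by an exponential factor. The next lemma splits the voters into two kinds. Voters of the first kind produce few volunteers whatever the lottery does. Voters of the second kind have their shortlists inside small pools of candidates.

\begin{lemma}\label{lem:pools}
There are $t\le m/(5^ds)$ closed balls $A_1,\dots,A_t$, with radii $\rho_j>0$, and \emph{pools} $U_1,\dots,U_{t+1}\subseteq\C$ with
\[
|U_j|\le65^ds\quad\text{for all }j,\qquad\sum_j|U_j|\le13^dm,
\]
such that every voter $v$ satisfies at least one of the following.
\begin{enumerate}
\item[(i)] For some $j$, the ball $B_v$ meets $A_j$ and $r_v\ge\rho_j$.
\item[(ii)] For some $j$, we have $S_v\subseteq U_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $Q=5^ds$ and $X_1=\C$. As long as $|X_j|\ge Q$, let $A_j$ be a smallest closed ball containing at least $Q$ points of $X_j$, and put $X_{j+1}=X_j\setminus A_j$. The radii are positive because $Q\ge2$. The process stops after $t\le m/Q$ rounds, with $|X_{t+1}|<Q$.

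For $j\le t$, let $U_j$ consist of the points of $X_j$ within distance $3\rho_j$ of the center of $A_j$. Put $U_{t+1}=X_{t+1}$. By the usual volume argument, a ball of radius $3\rho_j$ is covered by $13^d$ balls of radius $\rho_j/2$. Each of these contains fewer than $Q$ points of $X_j$, by the minimality of $A_j$. Thus $|U_j|\le13^dQ=65^ds$ for all $j$. Also $\sum_j|U_j|\le13^dtQ+|X_{t+1}|\le13^dm$.

Given a voter $v$, let $j$ be the largest index with $S_v\subseteq X_j$. If $j=t+1$, then (ii) holds. Otherwise $S_v$ meets $A_j$. If $r_v\ge\rho_j$, then (i) holds. If $r_v<\rho_j$, then all of $B_v$ is within distance $\rho_j+2r_v<3\rho_j$ of the center of $A_j$, so $S_v\subseteq U_j$.
\end{proof}

A shortlist contained in a pool is at least a $65^{-d}$ fraction of that pool. We may therefore apply the $\epsilon$-net theorem with $\log(1/\epsilon)=O(d)$ in place of $\log k$. This accounts for one factor $d$, and the VC-dimension $d+1$ of balls accounts for the other.

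We use the theorem in the following form (\citealp{HW87}; see \citealp[Chapter~5]{HP11}). Let $U\subset\R^d$ be finite and let $0<\epsilon,\varphi\le1$. A sample of at least
\begin{equation}\label{eq:net}
\max\Bigl\{\frac4\epsilon\log\frac4\varphi,\ \frac{8(d+1)}\epsilon\log\frac{16}\epsilon\Bigr\}
\end{equation}
independent uniform points of $U$ meets, with probability at least $1-\varphi$, every ball that contains at least $\epsilon|U|$ points of $U$.

Say that the lottery \emph{fails on} a set $U\subseteq\C$ if it misses some shortlist contained in $U$.

\begin{lemma}\label{lem:lottery}
Let $U\subseteq\C$ and $|U|\le65^ds$. If the draws are independent, the lottery fails on $U$ with probability at most $39^{-d}$. There is a constant $\kappa=\kappa(d)$ such that, if the draws are only $\kappa$-wise independent, it fails with probability at most $2\cdot39^{-d}$.
\end{lemma}

The calculation is in Appendix~\ref{app:lottery}.

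By Lemma~\ref{lem:packing}(b), at most $5^dt\le m/s$ volunteers satisfy~(i). A volunteer $v$ with $S_v\subseteq U_j$ exists only if the lottery fails on $U_j$. In that event there are at most $3^d|U_j|/s$ such volunteers, by Lemma~\ref{lem:packing}(a). The pools do not depend on the lottery. So, under either hypothesis of Lemma~\ref{lem:lottery}, the expected number of volunteers is at most
\[
\frac ms+\sum_j2\cdot39^{-d}\cdot\frac{3^d|U_j|}{s}\ \le\ \frac{3m}s\ \le\ \frac{3N}\alpha\ <\ \frac N{100}.
\]
By Markov's inequality, the committee has at most $2N\le k$ members with probability at least $0.99$.

Finally, the values of a uniformly random polynomial of degree less than $\kappa$ at $N$ distinct elements of $\mathbb F_P$ are $\kappa$-wise independent. For fixed $d$ we can try all $P^\kappa$ polynomials and keep a run that elects at most $k$ members. This proves our main upper bound.

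\begin{theorem}\label{thm:upper}
Every $d$-Euclidean election with $V\subseteq\C$ has a size-$k$ committee of score $O(d^2m/k)$, where the hidden constant is absolute. Given only $d$, $k$ and the rankings, such a committee can be found with probability at least $0.99$ in time polynomial in $m$. For fixed $d$, it can be found in deterministic polynomial time.
\end{theorem}

\subsection{The Approximation Ratio for Peer Elections}

To obtain a ratio we need the lower bound of \citet[Theorem~5]{SSX22}, with its dependence on $d$ made explicit. The counting argument is that of \citet{MTTV97}.

\begin{lemma}\label{lem:opt}
In a $d$-Euclidean election with $\C\subseteq V$, we have $\sigma^\star\ge m/(\tau_dk)$.
\end{lemma}
\begin{proof}
Take $s=\sigma^\star$, fix a candidate $c$, and consider the voters in $\C$ who have $c$ on their shortlists. Repeatedly pick a remaining one with the largest radius, and discard everyone on her shortlist, herself included. Each round discards at most $s$ voters. If $u$ is picked before $v$, then $|u-v|>r_u\ge r_v$, so the picked voters are independent. All their balls contain $c$, so there are at most $\tau_d$ rounds. Thus $c$ serves at most $\tau_ds$ voters of $\C$, and $m\le k\tau_ds$.
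\end{proof}

Together with Theorems~\ref{thm:kissing} and~\ref{thm:upper}, this gives the following.

\begin{corollary}\label{cor:threshold}
For every fixed $d\ge4$, the optimal score of a $d$-Euclidean peer election can be approximated in polynomial time within $O(d^2\tau_d)$, where the hidden constant is absolute. Unless $\mathrm{P}=\mathrm{NP}$, it cannot be approximated in polynomial time within $\tau_d/20$.
\end{corollary}

\section{The Worst-Case Score of Peer Elections}\label{sec:worst}

We now show that both factors of $d$ in Theorem~\ref{thm:upper} are needed. A point set without small $\epsilon$-nets is not enough for this, because a single volunteer may serve all of the voters who make it difficult. We therefore repeat those voters in exponentially many directions, so far apart that no volunteer can help two of the groups. Each group sees a product of many copies of $\mathcal R_K$, placed in orthogonal subspaces in the spirit of \citet{KMP16}.

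\begin{lemma}\label{lem:lower}
Let $t,K\ge1$ be integers with
\[
23\max\{t,K\}\le d,\qquad tK2^K\le4k,\qquad16\cdot4^{tK}\le m/k .
\]
Then some $d$-Euclidean peer election with $m$ candidates has $\sigma^\star\ge tKm/(64k)$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:embed} to $\mathcal R_K$. For a cell $v$ and a rectangle $c$, identified with their points in $\R^3$, put
\[
a_v=(2v,\,-1,\,\varrho_v^2-|v|^2)\in\R^5,\qquad b_c=(c,\,|c|^2,\,1)\in\R^5 .
\]
Then $\langle a_v,b_c\rangle=\varrho_v^2-|v-c|^2$ is positive if $c$ contains $v$, and negative otherwise.

A \emph{site} is a pair $(i,c)\in[t]\times\mathcal R_K$. Its vector $b\in(\R^5)^t$ equals $b_c$ in block $i$ and zero elsewhere. A \emph{type} is a tuple $(v_1,\dots,v_t)$ of cells, and its vector is $a=(a_{v_1},\dots,a_{v_t})$. The type \emph{approves} the site if $c$ contains $v_i$. In that case $\langle a,b\rangle>0$, and otherwise $\langle a,b\rangle<0$. There are $n_0=tK2^K$ sites and $4^{tK}$ types.

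Let $Z$ be any set of at most $n_0/4$ sites, and let $Z^{(i)}$ be its part in block $i$. By Lemma~\ref{lem:avoid} and averaging over $x$, some cell lies in at least $K-2|Z^{(i)}|/2^K$ rectangles and in none from $Z^{(i)}$. Choosing such a cell in every block gives a type that approves no site of $Z$, and for which the number of approved sites is at least
\begin{equation}\label{eq:type}
tK-2|Z|/2^K\ \ge\ tK/2 .
\end{equation}

Next put $D=6(t+2K)$. A Hamming ball of radius $D/4$ in $\{\pm1\}^D$ has at most $2^{0.82D}$ points. A greedy choice therefore gives $2^{D/6}=2^{t+2K}\ge n_0$ words with pairwise Hamming distances greater than $D/4$. Dividing by $\sqrt D$, we obtain unit vectors $u_1,\dots,u_{n_0}\in\R^D$ with pairwise distances greater than $1$. Note that $5t+D=11t+12K\le d$.

Let $W=\lfloor m/(16k)\rfloor$, so that $W\ge4^{tK}$ and $W\ge m/(32k)$. For a small $\epsilon>0$, a \emph{district} consists of the following points of $\R^{5t}\times\R^D$.
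\begin{itemize}
\item For every site, with vector $b$, there are $W$ points very close to $(\epsilon^2b,0)$.
\item For every $g\in[n_0]$ there is a \emph{cloud}, with one point $(\epsilon a,u_g)$ for the vector $a$ of each type.
\end{itemize}
As $\epsilon\to0$, distances within a cloud tend to $0$, and distances between clouds tend to limits greater than $1$. The squared distance from $(\epsilon a,u_g)$ to $(\epsilon^2b,0)$ is
\[
1+\epsilon^2|a|^2-2\epsilon^3\langle a,b\rangle+\epsilon^4|b|^2 .
\]
Hence, for small $\epsilon$, a cloud point ranks her own cloud first, then the points of the sites that her type approves, and then everyone else.

A district has at most $2n_0W$ points. Take $\lceil4k/n_0\rceil\le8k/n_0$ districts, far from each other. They use at most $16kW\le m$ points. Place the remaining points far from all districts.

Every committee of size $k$ has at most $n_0/4$ members in some district. That district has a cloud without members, and its set $Z$ of sites with a member has size at most $n_0/4$. Consider the point of this cloud whose type satisfies~\eqref{eq:type} and approves no site of $Z$. She prefers at least $WtK/2\ge tKm/(64k)$ candidates to every member of the committee.
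\end{proof}

\begin{theorem}\label{thm:worst}
Let $d\ge1$ and $1\le k\le m$, and put
\[
\Lambda=\min\bigl\{d^2,\ d\log(1+k/d),\ \log(1+m/k)\bigr\}.
\]
The maximum of $\sigma^\star$ over all $d$-Euclidean peer elections with $m$ candidates is $\Theta(\Lambda m/k)$, where the hidden constants are absolute.
\end{theorem}
\begin{proof}
Each of the three terms is at least $1$, so rounding a score up costs only a constant factor.

\emph{Upper bound.}
The term $d^2$ is Theorem~\ref{thm:upper}.

For the second term, put $x=k/d$ and $\epsilon=16\log(1+x)/x$. If $\epsilon\ge1$, every committee has score at most $\epsilon m$. Otherwise $x>1$, because $\log(1+x)\ge x$ on $[0,1]$. Then $\log(1+x)\ge1$ and $16/\epsilon\le1+x$. So for $\varphi=1/2$ the quantity~\eqref{eq:net} is at most $16d\log(1+x)/\epsilon=k$. Hence some committee has score at most $\lceil\epsilon m\rceil$.

For the third term, put $s=\lceil10(m/k)\log(1+m/k)\rceil$. We may assume that $s\le m$. We have $1+\ln s\le10\log(1+m/k)$, so Lemma~\ref{lem:alter} gives a committee of size at most $k$ and score at most $s$.

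\emph{Lower bound.}
If $\Lambda<46^2$, place the $m$ points on a line. Lemma~\ref{lem:opt} with $\tau_1=2$ gives $\sigma^\star\ge m/(2k)$, which suffices.

Otherwise $d\ge46$. Put
\[
\mu=\lfloor\Lambda/46^2\rfloor,\qquad d_0=\lfloor d/23\rfloor,\qquad t=\min\{d_0,\mu\},\qquad K=\lfloor\mu/t\rfloor .
\]
Then $\mu/2\le tK\le\mu$, so it is enough to check the three conditions of Lemma~\ref{lem:lower}.

Since $d_0\ge d/46$, we have $\mu\le d_0^2$. So $t,K\le d_0$, which is the first condition.

For the second, suppose first that $K=1$. Since $\Lambda\le d\log(1+k/d)\le2k$, we get $tK2^K\le2\mu\le4k$. If instead $K\ge2$, then $t=d_0$ and $K\le\mu/d_0\le\log(1+k/d)/46$. This implies $k\ge d$ and $K2^K\le4^K\le1+k/d$. Hence $tK2^K\le d+k\le2k$.

For the third, $16\cdot4^{tK}\le2^{6\mu}\le2^\Lambda-1\le m/k$.
\end{proof}

For example, $\Lambda=d^2$ whenever $k\ge d2^d$ and $m\ge2^{d^2}k$.

\section{Concluding Remarks}

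The two inclusions between voters and candidates play different roles. The inclusion $V\subseteq\C$ bounds the optimal score above by $O(d^2m/k)$, and $\C\subseteq V$ bounds it below by $m/(\tau_dk)$. Unless $\mathrm{P}=\mathrm{NP}$, neither inclusion alone permits a constant ratio in fixed dimension $d\ge3$. For $\C\subseteq V$ this is Theorem~\ref{thm:log}. For $V\subseteq\C$ it follows from the $m^{1-\epsilon}$ hardness of \citet{SSX22}, whose instances have a candidate at every voter. The two inclusions together do permit one.

We have not closed the gap of $O(d^2)$ in Corollary~\ref{cor:threshold}. Theorem~\ref{thm:worst} shows that it cannot be closed by improving the guarantee of Theorem~\ref{thm:upper}. It would also be interesting to determine the worst-case score of peer elections in other norms, and under the $r$-Borda rule.

\appendix

\section{Proof of Lemma~\ref{lem:packing}}\label{app:packing}

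(a) Suppose that $p\in B_u\cap B_v$ for distinct $u,v\in I$. Then $|u-v|>\max\{|u-p|,|v-p|\}$. Hence $p\notin\{u,v\}$, and the angle $\angle upv$ exceeds $60^\circ$. So if $p$ lies in at least two of the balls, the unit vectors from $p$ towards their centers have pairwise distances greater than $1$, and there are at most $\tau_d$ of them. The bound $\tau_d\le3^d$ follows by packing balls of radius $1/2$ into a ball of radius $3/2$.

(b) Normalize so that $A$ is the unit ball at the origin. Every member $v$ under consideration has $r_v\ge1$ and $r_v\ge|v|-1$. Put $v'=v$ if $|v|\le2$, and $v'=2v/|v|$ otherwise. We claim that $|u'-v'|>1$ for any two distinct such members. Assume that $|u|\le|v|$.
\begin{itemize}
\item If $|v|\le2$, then $|u'-v'|=|u-v|>r_v\ge1$.
\item If $|u|\le2<|v|$, then $|u'-v'|\ge|u-v|-(|v|-2)>r_v-|v|+2\ge1$.
\item If $|u|>2$, put $w=(|u|/|v|)v$. Then $|u-w|\ge|u-v|-(|v|-|u|)>|u|-1$. Hence $|u'-v'|=2|u-w|/|u|>2-2/|u|>1$.
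\end{itemize}
The balls of radius $1/2$ around the points $v'$ are therefore disjoint. They lie in a ball of radius $5/2$, so there are at most $5^d$ of them.\qed

\section{Proof of Lemma~\ref{lem:embed}}\label{app:embed}

Let the tree have height $h$ and at most $\Delta\ge1$ children per node. Put $\eta=1/(100\Delta L^2)$.

\paragraph{Testing the column.}
For an interval $I=\{i_1,\dots,i_2\}$, let
\[
g_I(x)=\frac{(x-i_1+\frac12)(i_2+\frac12-x)}{1+x^2}.
\]
For $x\in I$ we have $1/(8L^2)\le g_I(x)\le L^2$. For $x\in[L]\setminus I$ we have $g_I(x)\le-1/(8L^2)$. Moreover,
\[
1+g_I(x)=\frac{p_I+q_Ix}{1+x^2},\qquad\text{where}\quad p_I=1-(i_1-\tfrac12)(i_2+\tfrac12),\quad q_I=i_1+i_2 .
\]
Both $|p_I|$ and $|q_I|$ are at most $2L^2$.

\paragraph{Testing the leaf.}
Give the root the position $0$. If a node $J$ at depth $\ell$ has position $\xi_J$, give its $i$-th child the position $\xi_J+i\eta^{2\ell+1}$, and put $\lambda_J=\eta^{2\ell}$. For a leaf $y$, define
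\[
\theta=\theta(J,y)=(\xi_J+\lambda_J-\xi_y)/\lambda_J .
\]
If $y$ is in the subtree of $J$, then $0\le\xi_y-\xi_J\le2\Delta\eta\lambda_J$. In this case $0\le1-\theta^2\le4\Delta\eta=1/(25L^2)$.

Otherwise the paths to $J$ and to $y$ part at a node of some depth $\ell'\le\ell-1$. Then
\[
|\xi_y-\xi_J|\ \ge\ \eta^{2\ell'+1}-2\Delta\eta^{2\ell'+3}\ \ge\ \lambda_J/(2\eta),
\]
and so $|\theta|\ge49L^2$.

\paragraph{Combining the tests.}
For a cell $v=(x,y)$ and a box $c=(I,J)$, put
\[
F(v,c)=\lambda_J^2\bigl(g_I(x)+1-\theta^2\bigr)=\lambda_J^2\,\frac{p_I+q_Ix}{1+x^2}-(\xi_J+\lambda_J-\xi_y)^2 .
\]
By the estimates above,
\[
\frac{\lambda_J^2}{8L^2}\le F(v,c)\le2L^2\lambda_J^2\quad\text{if $c$ contains $v$},\qquad
F(v,c)\le-\frac{\lambda_J^2}{16L^2}\quad\text{otherwise}.
\]
Suppose that $c$ and $c'=(I',J')$ both contain $v$, and that $J'$ is strictly deeper than $J$. Then $F(v,c')\le2L^2\eta^4\lambda_J^2\le\lambda_J^2/(16L^2)$. Put $\beta=\eta^{4h}/(16L^2)$. We conclude that $F(v,c)-F(v,c')\ge\beta$ in this situation. Also $F\ge\beta$ whenever the box contains the cell, and $F\le-\beta$ whenever it does not.

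\paragraph{Placing the points.}
With $\epsilon=\eta^{2h}/(100L^3)$, set
\[
v=\Bigl(\xi_y,\ \frac1{2\epsilon(1+x^2)},\ \frac x{2\epsilon(1+x^2)}\Bigr),\qquad
c=\bigl(\xi_J+\lambda_J,\ \epsilon\lambda_J^2p_I,\ \epsilon\lambda_J^2q_I\bigr).
\]
Let $\varrho_v$ be the distance from $v$ to the first coordinate axis. Expanding the square gives
\[
|v-c|^2=\varrho_v^2-F(v,c)+\epsilon^2\lambda_J^4(p_I^2+q_I^2).
\]
The last term lies between $0$ and $8\epsilon^2L^4<\beta$. Both (a) and (b) follow. All coordinates are rationals of polynomial length.\qed

\section{Proof of Lemma~\ref{lem:lottery}}\label{app:lottery}

If $|U|<s$, then $U$ contains no shortlist and there is nothing to prove. Otherwise put $\epsilon=s/|U|\in[65^{-d},1]$. Let $\mu=N|U|/P$ be the expected number of draws that fall in $U$. Since $\alpha\le Ns/P\le\alpha+1$, we have
\[
\alpha/\epsilon\ \le\ \mu\ \le\ 65^d(\alpha+1).
\]

\paragraph{Independent draws.}
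By the Chernoff bound, fewer than $\mu/2$ draws fall in $U$ with probability at most $e^{-\mu/8}\le e^{-50d^2}\le39^{-d}/2$. Condition on which draws fall in $U$, and assume that there are at least $\mu/2\ge200d^2/\epsilon$ of them. They are independent and uniform in $U$. For $\varphi=39^{-d}/2$, the quantity~\eqref{eq:net} is at most
\[
\frac1\epsilon\max\bigl\{4(3+5.3d),\ 8(d+1)(4+6.1d)\bigr\}\ \le\ \frac{200d^2}\epsilon .
\]
A shortlist $S_v\subseteq U$ equals $U\cap B_v$ and has $\epsilon|U|$ points. So the draws meet all such shortlists with conditional probability at least $1-\varphi$. The total probability of failure is at most $39^{-d}$.

\paragraph{$\kappa$-wise independent draws.}
We may assume that $N>\kappa$, since otherwise the draws are independent. A \emph{pattern of order $i$} names $i$ of the draws and a value in $U$ for each of them. It \emph{occurs} if these draws take these values and all other draws fall outside $U$. Exactly one pattern occurs, and it determines whether the lottery fails on $U$.

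Fix a pattern of order $i\le\kappa$. Expand its probability by inclusion--exclusion over the events that the other draws fall in $U$, up to the terms that involve $\kappa$ draws in total. By the Bonferroni inequalities, the probability lies between the last two partial sums (for $i=\kappa$, the earlier of these is the empty sum). These sums are the same for all $\kappa$-wise independent distributions, and they differ by
\[
P^{-i}\binom{N-i}{\kappa-i}\Bigl(\frac{|U|}P\Bigr)^{\kappa-i}\ \le\ P^{-i}\,\frac{\mu^{\kappa-i}}{(\kappa-i)!}.
\]
There are $\binom Ni|U|^i\le(P\mu)^i/i!$ patterns of order $i$. So, when independence is replaced by $\kappa$-wise independence, the probabilities of the patterns of order at most $\kappa$ change by a total of at most
\[
\sum_{i=0}^\kappa\frac{\mu^\kappa}{i!\,(\kappa-i)!}=\frac{(2\mu)^\kappa}{\kappa!}.
\]
Under independent draws, the order exceeds $\kappa$ with probability at most $\mu^\kappa/\kappa!$. The probability of success therefore drops by at most $2(2\mu)^\kappa/\kappa!$. Since $\mu$ is bounded in terms of $d$, this is at most $39^{-d}$ for a sufficiently large $\kappa=\kappa(d)$.\qed

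\end{document}
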